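\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\1}{\mathbf 1}
\newcommand{\T}{^{\intercal}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Linear Separability by a Random ReLU Network\\ Implies a Polynomial Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

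\begin{document}
\maketitle

\begin{abstract}
A wide enough random ReLU network makes any two bounded, separated sets linearly separable. Some constructions do this with an exponentially small margin, and for general feature maps a tiny margin can buy an exponential saving in dimension. We prove that for random ReLU networks it cannot. Suppose that a network of fixed depth with $n$ neurons makes the $\delta$-neighborhoods of two subsets of the unit ball linearly separable with probability $1/2$, with no condition on the margin or on the output weights. Then a single random layer of width $\mathrm{poly}(n/\delta)$ separates the two sets with margin $1/\mathrm{poly}(n/\delta)$. The polynomials depend neither on the sets nor on the dimension. This determines the cost of separation for every pair of sets, up to a polynomial, in terms of an energy distance. The proof combines a random partition of the data with a Poisson inequality for a single neuron and a maximum principle for the output weights.
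\end{abstract}

\tableofcontents

\section{Introduction}

A randomly initialized neural network (RINN) followed by a linear classifier is one of the cheapest nonlinear methods of classification \cite{RR08}. It can succeed only if the random features make the classes linearly separable. Dirksen, Genzel, Jacques and Stollenwerk \cite{DGJS} proved that two random ReLU layers do so for any two bounded sets at positive distance. Ghosal, Mahankali and Sun \cite{GMS} then showed that one layer is enough.

The construction in \cite{GMS} has an unusual feature. It peels off the data one piece at a time and lets the output weights grow geometrically. Since a ReLU vanishes on a half-space, a huge weight does no harm to the points on that side. The resulting width is only logarithmic in the number of pieces, while the guaranteed margin is exponentially small. Separators of this kind are out of reach of arguments that bound the norm of the output weights. This leads to the following problem.

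\begin{question}\label{q}
Fix two bounded, possibly infinite sets $X^+,X^-\subset\R^d$. How many neurons does a RINN need to make them linearly separable? Can it manage with far fewer if we accept an arbitrarily small margin, or allow more layers?
\end{question}

There is good reason to expect such savings. For general feature maps, the dimension needed for separation can be exponentially smaller than the inverse of the best margin \cite{BVW,She}.

We answer Question~\ref{q} up to a polynomial, for every pair of sets and every fixed depth. We ask only that the separation survive a small perturbation of the inputs. Then neither tiny margins nor extra layers save more than a polynomial factor, and one geometric quantity determines the number of neurons.

\subsection{Setup and Notations}

Let $\|\cdot\|$ be the Euclidean norm, $\B_2^d$ the closed unit ball, and $X_\delta:=X+\delta\B_2^d$. Let $\sigma(t):=\max(t,0)$ and $t_-:=\max(-t,0)$. The letter $w$ denotes a standard Gaussian vector, and $C$ denotes absolute constants.

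A \emph{random layer} of width $n$ is a map $\Phi(x)=n^{-1/2}\sigma(Wx+b)$. Here $W$ is a standard Gaussian matrix, and $b$ is independent of $W$ with i.i.d.\ symmetric entries. The law of the bias is otherwise arbitrary, and zero bias is allowed. A layer on $\R^d$ is \emph{standard} if its biases are uniform on $[-3\sqrt d,3\sqrt d]$, as in \cite{GMS}.

A RINN of depth $L$ consists of $L$ independent random layers. We write $F_l:=\Phi_l\circ\dots\circ\Phi_1$, with $F_0$ the identity. Its \emph{neurons} are the coordinates of $F_1,\dots,F_L$, and its \emph{size} is their number. It \emph{separates} $X^+$ and $X^-$ if some affine function of its neurons is positive on $X^+$ and negative on $X^-$. This holds in particular when $F_L(X^+)$ and $F_L(X^-)$ are linearly separable. A layer $\Phi$ separates the sets \emph{with margin} $\kappa$ if some separating hyperplane has distance at least $\kappa$ from $\Phi(X^+\cup X^-)$.

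\begin{definition}
The \emph{energy distance} \cite{SR} of two probability measures is
\[
\cE(\mu^+,\mu^-):=2\E\|x-z\|-\E\|x-x'\|-\E\|z-z'\|,
\]
where $x,x'\sim\mu^+$ and $z,z'\sim\mu^-$ are independent. The \emph{energy gap} $\cE(X^+,X^-)$ of two nonempty sets is the infimum of $\cE(\mu^+,\mu^-)$ over finitely supported probability measures $\mu^\pm$ on $X^\pm$.
\end{definition}

\subsection{Main Results}

Our main theorem assumes nothing about the margin or the output weights.

\begin{theorem}\label{thm:main}
For every $L\ge1$ there is a constant $C_L$ with the following property. Let $X^+,X^-\subset\B_2^d$ be nonempty and let $\delta,\eta\in(0,1/2]$. Suppose that a RINN of depth $L$ and size $n$ separates $X^+_\delta$ and $X^-_\delta$ with probability at least $\eta$. Put $s:=n/(\delta\eta)$. If $L\ge2$, suppose that the first $L-1$ layers have width at least $C_L\log s$. Then:
\begin{enumerate}
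\item[(i)] $\cE(X^+,X^-)\ge s^{-C_L}$.
\item[(ii)] For every $\eta'\in(0,1)$, one standard layer of width at least $s^{C_L}/\eta'^2$ separates $X^+$ and $X^-$ with margin $s^{-C_L}$, with probability at least $1-\eta'$.
\end{enumerate}
\end{theorem}

The work lies in part (i), which is the main difficulty already for $L=1$. Part (ii) then follows from a converse whose proof is a routine random feature argument.

\begin{proposition}\label{prop:upper}
Let $X^+,X^-\subset\B_2^d$ have energy gap $\gamma>0$, and put $\kappa:=\gamma^{3/2}d^{-1/4}/1500$. For $\eta\in(0,1)$, a standard layer of width at least $Cd/(\kappa^4\eta^2)$ separates $X^+_\kappa$ and $X^-_\kappa$ with margin $\kappa$, with probability at least $1-\eta$.
\end{proposition}

To combine the two results, take $C_L$ increasing in $L$. Define the \emph{cost of separation} $S_L$ as the infimum of $2n/\delta$ over all $\delta$ and all RINNs of depth at most $L$ that satisfy the hypotheses of Theorem~\ref{thm:main} with $\eta=1/2$. We will also see that those hypotheses force $d\le4s^2$. Hence, for every pair of sets,
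\begin{equation}\label{eq:char}
\max\Big\{\cE(X^+,X^-)^{-1/C_L},\ \tfrac12\sqrt d\Big\}\ \le\ S_L\ \le\ S_1\ \le\ \Big(\frac{Cd}{\cE(X^+,X^-)}\Big)^{8}.
\end{equation}
Thus the cost is polynomial in $d$ if and only if the inverse energy gap is. In that case one layer with a polynomial margin suffices.

Two features of Theorem~\ref{thm:main}(i) cannot be dropped, as we show in Section~\ref{sec:examples}. It is false if the network is only asked to separate two sets at distance $\delta$, rather than their neighborhoods. It is also false for the smooth activation $e^t$. The exponent $C_L$ that our proof gives is large, and we have not optimized it.

\subsection{Related Works}

The study of separation by ReLU networks goes back to the deterministic construction in \cite{ABB}. The random results \cite{DGJS,GMS} give sufficient widths in terms of covering numbers and Gaussian widths. Their bounds are exponential in the dimension or in a squared Gaussian width. Becchetti, Russo and Skorupinski \cite{BRS} treat finite sets and arbitrary labels, with a width linear in the number of points. Liu and Yang \cite{LY} treat finite unions of possibly unbounded convex sets. They also prove lower bounds, at most linear in the dimension, by using the null space of the weight matrix. We use the same observation to bound $d$. To our knowledge, no earlier necessary condition matches a sufficient one, up to a polynomial, for every pair of sets.

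Lower bounds for random features usually concern real-valued approximation. Yehudai and Shamir \cite{YS} show that either the width or the output weights must be exponential to approximate a single neuron. Kamath, Montasser and Srebro \cite{KMS} remove the condition on the weights for the squared loss; see also \cite{HSSV}. They point out that classification is much harder for such methods. Sign-rank bounds \cite{For} do handle classification with arbitrary weights. Both kinds of bound apply to arbitrary features, so they need a large family of targets and cannot decide a given instance. Restrictions on weights have also recently been removed from some lower bounds for real-valued fitting by trained ReLU networks \cite{Saf,Shm}.

Several of our tools are borrowed. The link between energy distance and kernel discrepancies is in \cite{SSGF}. Maximizing a discrepancy over Gaussian bandwidths, and its relation to margins, appear in \cite{SFGLS}. Our partition uses the shifted grids of locality-sensitive hashing and random binning \cite{DIIM,RR07}. The pruning in Section~\ref{sec:max} is the usual argument for finding a subgraph of large minimum degree. Proposition~\ref{prop:upper} follows the sampling method of \cite{RR08}.

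\subsection{Proof Strategy}

Suppose that the energy gap is tiny. Then there is a labeled sample with which a typical neuron has almost no correlation. This rules out separators with moderate weights. We must rule out the others.

\paragraph{Step 1: Cutting the Sample into Cells.}
We split the sample into polynomially many cells, each of which still has almost no correlation with a typical neuron. The cells are only a constant factor larger than a scale at which the sample has very few close pairs (Lemma~\ref{lem:part}).

\paragraph{Step 2: Showing That a Neuron Is Far from the Others.}
A ReLU is supported on a half-line, so its Laplace transform against the sample is bounded in a half-plane. If the neuron is close to the span of the other neurons, the transform is small on half of the boundary. By the Poisson inequality, very little of the sample then lies near its hyperplane (Lemma~\ref{lem:new}).

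\paragraph{Step 3: Bounding the Largest Weight.}
After pruning a few cells, each neuron either has substantial mass near its hyperplane or is affine on almost all of a typical cell. Neurons of the second kind may carry huge weights, as in \cite{GMS}, but affine functions are useless on a cell. Step 2 bounds the largest weight of the first kind (Theorem~\ref{thm:layer}).

\paragraph{Step 4: Passing to Deep Networks and Arbitrary Sets.}
We prove a lower bound on the hinge loss. By duality, such a bound turns small correlations into exactly zero correlations. This allows an induction on the depth, in which all earlier neurons play the role of the affine functions (Theorem~\ref{thm:hinge}). The neighborhoods are needed for the base case.

\section{One Random Layer Cannot Separate a Well-Mixed Sample}

\subsection{Some Preliminary Lemmas}

A \emph{sample} $(T,y,\mu)$ consists of a finite subset $T$ of a Euclidean space, labels $y:T\to\{\pm1\}$, and a measure $\mu$ on $T$ of mass at most $1$. Its \emph{atoms} are the numbers $\mu(\{x\})$. A set or sample is \emph{$M$-regular} if all its nonzero distances lie in $[1/M,M]$. The phrase ``for large $M$'' refers to a threshold that depends only on the constants fixed earlier in the statement. The mass of close pairs is
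\[
\cp_\mu(\rho):=(\mu\otimes\mu)\{(x,x'):\|x-x'\|\le\rho\}.
\]
For a finitely supported signed measure $\nu$, put
\begin{gather*}
D_\nu(\theta):=\E\Big|\int e^{i\theta w\T x}d\nu(x)\Big|^2=\iint e^{-\theta^2\|x-x'\|^2/2}\,d\nu\,d\nu,\\
\|\nu\|_*^2:=\sup_{\theta\ge0}D_\nu(\theta),\qquad [\nu]^2:=\frac2\pi\int_0^\infty\frac{D_\nu(\theta)}{1+\theta^2}\,d\theta .
\end{gather*}
These are norms with $[\nu]\le\|\nu\|_*\le\|\nu\|_{TV}$. The norm $[\cdot]$ is Hilbertian, and $\|\cdot\|_*$ is invariant under dilations of the space. Informally, a sample is well mixed if $\|y\mu\|_*$ is small.

\begin{lemma}\label{lem:norm}
If $\|\nu\|_{TV}\le1$ and $\nu$ has $M$-regular support, then $\|\nu\|_*^4\le CM[\nu]^2$.
\end{lemma}
\begin{proof}
For $u\in[1/M,M]$ we have $(1+\theta^2)\theta u^2e^{-\theta^2u^2/2}\le2M$. So $\varphi\mapsto D_\nu(\tan\varphi)$ is a $2M$-Lipschitz map from $[0,\pi/2)$ to $[0,1]$. It is at least $\|\nu\|_*^2/2$ on an interval of length $\|\nu\|_*^2/(4M)$, and its average is $[\nu]^2$.
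\end{proof}

For a linear space $V$ of functions on $T$, define the \emph{advantage}
\[
\Adv(\mu,V):=\sup_{f\in V}\int\min(1,yf)\,d\mu .
\]
This is $\mu(T)$ minus the least hinge loss over $V$. It lies in $[0,\mu(T)]$ and is subadditive in $\mu$. It equals $\mu(T)$ if some $f\in V$ has $yf>0$ on $T$. In the supremum it is enough to consider $f$ with
\begin{equation}\label{eq:neg}
\int(yf)_-\,d\mu\le1,
\end{equation}
because every other $f$ gives a negative value.

\begin{lemma}\label{lem:dual}
There is a measure $0\le\mu'\le\mu$ such that $\mu(T)-\mu'(T)=\Adv(\mu,V)$ and $\int yf\,d\mu'=0$ for all $f\in V$.
\end{lemma}
\begin{proof}
We have $\min(1,t)=\min_{0\le u\le1}(1-u+ut)$. By linear programming duality, $\Adv(\mu,V)$ is the minimum of $\int(1-u)\,d\mu$ over all $u:T\to[0,1]$ with $\int uyf\,d\mu=0$ for every $f\in V$. Take $\mu'=u\mu$ for a minimizer $u$.
\end{proof}

We use two more standard facts. First, every finite-dimensional subspace of $L^1(\mu)$ has an \emph{Auerbach basis}: its elements $e_k$ have $\|e_k\|_1=1$, and the coefficients of any $v$ in this basis are at most $\|v\|_1$ in absolute value. Second, for $w\in\R^k$,
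\begin{equation}\label{eq:chi}
\P(\|w\|\ge u\sqrt k)\le e^{-(u-1)^2k/2}\quad(u\ge1),\qquad \P(\|w\|\le u\sqrt k)\le(\sqrt e\,u)^k\quad(u>0).
\end{equation}

\subsection{Constructing the Cells}

In the next lemma it is essential that the bound on the number of cells does not depend on $B$, and that $K$ does not depend on $\alpha$.

\begin{lemma}\label{lem:part}
For every $B\ge1$ there is $K=K(B)$ such that the following holds for large $M$ and all $0<\alpha\le1/M$. Let $(T,y,\mu)$ be an $M$-regular sample with atoms at most $\alpha$ and $\|y\mu\|_*\le\alpha^K$. Then there are disjoint sets $A_1,\dots,A_J\subset T$ with $J\le4\log M$, scales $\rho_1,\dots,\rho_J$ that are at least half the minimal distance in $T$, and a partition of the $A_i$ into at most $\alpha^{-8}$ cells in total, such that:
\begin{enumerate}
\item[(1)] $\mu(T\setminus\bigcup_iA_i)\le\alpha$;
\item[(2)] $\cp_{\mu|_{A_i}}(\rho_i)\le2\alpha$ for every $i$;
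\item[(3)] every cell $Q\subset A_i$ has $\diam Q\le K\rho_i$ and $\|y\mu|_Q\|_*\le\alpha^B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\mu(T)>\alpha$. Let $\nu:=y\mu$ and $\rho_i:=2^{-i}M$. Let $J$ be the first index for which $\rho_J$ is less than the minimal distance in $T$. Let $T_i$ be the set of $x\in T$ whose closed $\rho_i$-ball has mass greater than $\alpha$. Then $T_0=T$ and $T_J=\emptyset$. Choose a maximal $Z_i\subset T_i$ with pairwise distances greater than $2\rho_i$. It has $|Z_i|\le1/\alpha$.

Let $k:=\lceil\log(1/\alpha)\rceil$. Let $G$ be a standard Gaussian matrix with $k$ rows, and let $u$ be independent and uniform in $[0,M)^k$. The cubes of level $i$ are those of the grid $u+\rho_i\mathbb Z^k$. These grids are nested. A \emph{piece} of level $i$ is the set of $x\in T$ for which $Gx$ lies in a given cube of level $i$.

Let $U_i$ be the union of the pieces of level $i$ whose cube comes within $20\rho_i\sqrt k$ of $Gz$ for some $z\in Z_i$. Such a cube lies in the ball of radius $21\rho_i\sqrt k$ around $Gz$. By comparing volumes, $U_i$ has at most $(21\sqrt{2\pi e})^k/\alpha\le90^k/\alpha$ pieces. Call $x$ \emph{stray} if, for some $i$ and some $z\in Z_i$,
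\[
\|G(x-z)\|\le21\rho_i\sqrt k\quad\text{and}\quad\|x-z\|>K\rho_i/4 .
\]
Every point of $T_i$ is within $2\rho_i$ of $Z_i$. Hence \eqref{eq:chi} gives, for $K$ large in terms of $B$,
\begin{equation}\label{eq:p1}
\E\sum_{i<J}\mu(T_i\setminus U_i)\le J\alpha^{40},\qquad
\E\,\mu(\text{stray points})\le\frac J\alpha\Big(\frac{84\sqrt e}{K}\Big)^k\le\alpha^{B+2}.
\end{equation}

Given $G$, two points $x,x'$ share a piece of level $i$ with probability $\prod_{l\le k}\sigma(1-|(Gx-Gx')_l|/\rho_i)$. The triangle function is a characteristic function, so this product equals $\E_\xi\cos(\xi\T G(x-x'))$ for a random vector $\xi$ whose law depends only on $k$ and $\rho_i$. Its mean over $G$ is $\E_\xi e^{-\|\xi\|^2\|x-x'\|^2/2}$. Summing over the pieces $P$ of level $i$, we get
\[
\E\sum_PD_{\nu|_P}(\theta)=\E_\xi D_\nu\big(\sqrt{\theta^2+\|\xi\|^2}\big)\le\alpha^{2K}.
\]
Therefore the sum over all pieces of levels $1,\dots,J$ satisfies
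\begin{equation}\label{eq:p2}
\E\sum_P[\nu|_P]^2\le J\alpha^{2K}.
\end{equation}

Fix an outcome in which each of the three random quantities in \eqref{eq:p1} and \eqref{eq:p2} is at most four times its bound. Let $A_i$ be $(U_0\cap\dots\cap U_{i-1})\setminus U_i$ with the stray points removed. Its cells are its pieces of level $i$, again with the stray points removed. There are at most $J\cdot2^k90^k/\alpha\le\alpha^{-8}$ cells.

Since $U_J=\emptyset$, the $A_i$ cover all non-stray points of $U_0$, which gives (1). Points outside $T_i$ have $\rho_i$-balls of mass at most $\alpha$, and $A_i\cap T_i\subset T_i\setminus U_i$. This gives (2). A cell of $A_i$ lies in one piece of $U_{i-1}$ and has no stray point. So it lies within $K\rho_{i-1}/4$ of a point of $Z_{i-1}$, and has diameter at most $K\rho_i$. Finally, Lemma~\ref{lem:norm} gives $\|\nu|_P\|_*\le(CMJ\alpha^{2K})^{1/4}\le\alpha^B/2$ for large $K$. Removing stray points changes this by at most $4\alpha^{B+2}$, which gives (3).
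\end{proof}

\subsection{Showing That a Neuron Is Far from a Given Subspace}

\begin{lemma}\label{lem:new}
Let $\mu$ be a measure of mass at most $1$ on a finite set $T\subset\R^m$, with $\cp_\mu(1)\le\alpha<1$. Let $V$ be a space of functions on $T$ that contains the affine functions and has dimension at most $M$. Put $\theta_0:=\sqrt{2\log(1/\alpha)}$. There are a set $T'$ with $\mu(T\setminus T')\le M^{-8}$ and a function $\Xi\ge0$ with $\E\,\Xi(w)\le2M^{10}\sqrt\alpha$ such that every $g(x)=w\T x+b$ satisfies
\[
\Big(\int_{T'}|g|e^{-\theta_0|g|}\,d\mu\Big)^2\le4\|g\|_1\Big(\dist_{L^1(\mu)}(\sigma(g),V)+2\|g\|_1\,\Xi(w)\Big).
\]
\end{lemma}

\begin{proof}
Let $(e_k)$ be an Auerbach basis of $V$ in $L^1(\mu)$, and let $T':=\{\sum_k|e_k|\le M^9\}$. Markov's inequality gives $\mu(T\setminus T')\le M^{-8}$. Let $\omega$ be the Cauchy law with density $\theta_0/(\pi(\theta_0^2+\theta^2))$. It gives mass $1/2$ to $\{|\theta|\ge\theta_0\}$. Let $\omega'$ be $\omega$ conditioned on this set, and define
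\[
\Xi(w):=\sum_k\int\Big|\int_{T'}e_k(x)e^{i\theta w\T x}\,d\mu(x)\Big|\,d\omega'(\theta).
\]
For $|\theta|\ge\theta_0$, the inner integral has second moment at most $M^{18}(\cp_\mu(1)+e^{-\theta_0^2/2})\le2M^{18}\alpha$. This proves the bound on $\E\,\Xi$.

Let $\ell$ be the distance in the statement. Since $\sigma(g)-\sigma(-g)=g\in V$, both functions $\sigma(\pm g)$ are within $\ell$ of some $v_\pm\in V$. Moreover $\|v_\pm\|_1\le2\|g\|_1$, because $\ell\le\|g\|_1$. The entire functions
\[
\Lambda_\pm(\zeta):=\int_{T'}\sigma(\pm g)\,e^{\mp\zeta g}\,d\mu
\]
are bounded by $\|g\|_1$ on $\{\operatorname{Re}\zeta\ge0\}$. On the imaginary axis, replace $\sigma(\pm g)$ by $v_\pm$ and expand in the basis. This gives
\[
\int|\Lambda_\pm(i\theta)|\,d\omega'(\theta)\le\ell+2\|g\|_1\Xi(w).
\]
The Poisson inequality for bounded analytic functions in a half-plane \cite{Gar} states that $\log|\Lambda_\pm(\theta_0)|\le\int\log|\Lambda_\pm(i\theta)|\,d\omega(\theta)$. Use the bound $\|g\|_1$ for $|\theta|<\theta_0$ and Jensen's inequality for $|\theta|\ge\theta_0$. We obtain $\Lambda_\pm(\theta_0)^2\le\|g\|_1(\ell+2\|g\|_1\Xi(w))$. The integral in the statement is $\Lambda_+(\theta_0)+\Lambda_-(\theta_0)$.
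\end{proof}

\subsection{Bounding the Advantage of One Layer}\label{sec:max}

\begin{theorem}\label{thm:layer}
For every $K\ge1$ there is $a=a(K)\ge17$ such that the following holds for large $M$. Let $(T,y,\mu)$ be a sample in $\R^m$, and let $V$ be a space of functions on $T$ containing the affine functions. Suppose that $m$, $\diam T$ and $n+\dim V$ are at most $M$, and that $\cp_\mu(1)\le M^{-a}$. Suppose that $T$ is partitioned into cells $Q$ of diameter at most $K$, with
\[
\int_Qyv\,d\mu=0\quad\text{for all $Q$ and all $v\in V$},\qquad \sum_Q\|y\mu|_Q\|_*^{1/2}\le M^{-a}.
\]
Let $g_j(x)=w_j\T x+b_j$, for $j\le n$, be i.i.d.\ with $w_j$ standard Gaussian, and let $\phi_j:=\sigma(g_j)$. Then
\[
\E\Adv\big(\mu,\,V+\operatorname{span}(\phi_1,\dots,\phi_n)\big)\le C/M .
\]
\end{theorem}

\begin{proof}
Fix a point $z_Q$ in each cell. Write $V_I:=V+\operatorname{span}\{\phi_j:j\in I\}$, and put
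\[
p:=M^{-6},\qquad q:=M^{-7},\qquad \tau:=M^{-17},\qquad t:=5K\sqrt{\log M}.
\]
For $x\in Q$, the Gaussian tail bound gives
\begin{equation}\label{eq:tail}
\P\big(|w\T(x-z_Q)|>t\big)\le M^{-12}.
\end{equation}

\paragraph{Step 1: Bounding the Correlations.}
Let $\Gamma:=\sum_j\sum_Q|\int_Qy\phi_j\,d\mu|$. The measure $\nu=y\mu|_Q$ annihilates affine functions, and $\sigma(u)=\frac u2+\frac1\pi\int_0^\infty(1-\cos\theta u)\theta^{-2}d\theta$. Using $|e^{iu}-1-iu|\le u^2/2$, we get
\[
\E\Big|\int\phi_j\,d\nu\Big|\le\frac1\pi\int_0^\infty\E\Big|\int e^{i\theta w\T(x-z_Q)}d\nu\Big|\frac{d\theta}{\theta^2}
\le\frac1\pi\int_0^\infty\min\Big(\|\nu\|_*,\frac{K^2\theta^2}2\Big)\frac{d\theta}{\theta^2}\le K\|\nu\|_*^{1/2}.
\]
So, with probability at least $1-1/M$,
\begin{equation}\label{eq:Gamma}
\Gamma\le KM^{2-a}.
\end{equation}

\paragraph{Step 2: Pruning the Cells.}
Let $g$ have the law of $g_1$. Say that $g$ is \emph{near} $Q$ if $|g(z_Q)|\le t$. For a family $\cC$ of cells, let $m_{\cC}(g)$ be the total mass of the cells in $\cC$ that $g$ is near. Start with the family of all cells. As long as some $Q\in\cC$ satisfies
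\[
\P\big(g\text{ is near }Q,\ m_{\cC}(g)\le q\big)>p,
\]
remove it. This procedure is deterministic.

For a fixed $g$, consider the removals at which the displayed event holds. The cells removed at those times are all counted in $m_{\cC}(g)$ at the first such time, so their total mass is at most $q$. Taking expectations shows that the procedure removes mass at most $q/p=1/M$.

From now on $\cC$ is the final family, and sums over cells run over $\cC$. Call $j$ \emph{heavy} if $m_{\cC}(g_j)>q$, and \emph{light} otherwise. Let $H$ be the set of heavy indices. Say that $j$ \emph{flips} a point $x\in Q\in\cC$ if $\1\{g_j(x)>0\}\ne\1\{g_j(z_Q)>0\}$. By the stopping rule and \eqref{eq:tail},
\begin{equation}\label{eq:flip}
\P(j\text{ is light and flips }x)\le2p\quad\text{for every such }x.
\end{equation}
Let $E$ be the set of points flipped by some light index. Call $Q\in\cC$ \emph{$I$-safe} if
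\[
\int_{Q\cap E}|v|\,d\mu\le\frac1M\int_Q|v|\,d\mu\quad\text{for all }v\in V_I,
\]
and call it \emph{safe} if it is $H$-safe.

Let $\mathcal G$ be the $\sigma$-field generated by $H$ and $(g_j)_{j\in H}$. Given $\mathcal G$, each light $g_j$ has the law of $g$ conditioned on $m_{\cC}(g)\le q$. The expected number of light indices is $n\,\P(m_{\cC}(g)\le q)$. So \eqref{eq:flip} shows that $\varpi:=\max_x\P(x\in E\mid\mathcal G)$ has mean at most $2np\le2M^{-5}$.

Choose a $\mathcal G$-measurable Auerbach basis $(e_k)$ of $V_H$ in $L^1(\mu|_Q)$. The cell $Q$ is safe whenever $\sum_k\int_{Q\cap E}|e_k|\,d\mu\le1/M$. Hence $\P(Q\text{ is unsafe}\mid\mathcal G)\le M^2\varpi$. For any $\mathcal G$-measurable nonnegative weights on $\cC$, the expected fraction of the weight on unsafe cells is therefore at most $2M^{-3}$. By Markov's inequality and a union bound, the following hold with probability at least $1-CM^{-2}$.
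\begin{enumerate}
\item[(a)] The unsafe cells have total mass at most $1/M$.
\item[(b)] For each $j\in H$, the safe cells that $g_j$ is near have total mass at least $q/2$.
\item[(c)] For each $j\in H$, the distances $d_{j,Q}:=\dist_{L^1(\mu|_Q)}(\phi_j,V_{H\setminus j})$ satisfy $\sum_Qd_{j,Q}\le2\sum_{Q\text{ safe}}d_{j,Q}$.
\end{enumerate}
Since $V$ contains the constants, a safe cell also has $\mu(Q\cap E)\le\mu(Q)/M$.

\paragraph{Step 3: Showing That Heavy Neurons Are Far from the Others.}
For each $j$, delete the $j$-th neuron and form $E$ and the safe cells from the remaining ones, with the same $\cC$. Let $U_j$ be the resulting union of the sets $Q\setminus E$ over safe cells. Then $U_j$ is independent of $g_j$. If $j$ is heavy, the deletion does not change $E$. In that case $U_j$ is the union of $Q\setminus E$ over the $(H\setminus j)$-safe cells, and these include all safe cells.

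Let $\ell_j$ be the distance in $L^1(\mu|_{U_j})$ from $\phi_j$ to $V_{\{1,\dots,n\}\setminus j}$. Condition on the other neurons and apply Lemma~\ref{lem:new} to this measure and this space, with $\alpha=M^{-a}$. We obtain $T'_j$ and $\Xi_j$. Each of the following bounds fails with probability at most $CM^{-3}$:
\begin{gather*}
\Xi_j(w_j)\le M^{13-a/2},\qquad \|w_j\|\le M^2,\\
\sum_Q\mu\{x\in Q:|w_j\T(x-z_Q)|>t\}\le\frac q{20},\qquad \mu\{|g_j|\le\tau\}\le\frac q{20}.
\end{gather*}
All four follow from Markov's inequality. The third uses \eqref{eq:tail}. The fourth uses
\[
\E\big[\mu\{|g_j|\le\tau\}^2\big]\le\iint\P\big(|w\T(x-x')|\le2\tau\big)\,d\mu\,d\mu\le\cp_\mu(1)+2\tau\le3M^{-17}.
\]
Assume that these bounds hold for every $j$, together with (a)--(c) and \eqref{eq:Gamma}. This has probability at least $1-C/M$. The rest of the proof is deterministic.

Let $j$ be heavy. It is near some cell, so $|g_j|\le t+M^3\le M^4$ on $T$. By (b), the points of $U_j$ in cells that $g_j$ is near have mass at least $q/4$. Also $\mu(U_j\setminus T_j')\le M^{-8}\le q/20$. Hence a subset of $T'_j$ of mass at least $q/10$ satisfies $\tau\le|g_j|\le2t$. As $\theta_0=\sqrt{2a\log M}$, the integral in Lemma~\ref{lem:new} is at least
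\[
\frac{q\tau}{10}\,e^{-2t\theta_0}\ge M^{-25-15K\sqrt a}.
\]
The exponent grows only like $\sqrt a$. So, for $a$ large in terms of $K$,
\begin{equation}\label{eq:ell}
\ell_j\ge\tfrac14M^{-54-30K\sqrt a}-2M^{17-a/2}\ge M^{-a/4}\qquad(j\in H).
\end{equation}

\paragraph{Step 4: Bounding the Largest Heavy Weight.}
Let $f=v_0+\sum_jc_j\phi_j$, with $v_0\in V$, satisfy \eqref{eq:neg}. Put $c_*:=\max_{j\in H}|c_j|$, with $c_*=0$ if $H$ is empty. On $Q\setminus E$, the function $f$ agrees with
\[
f_Q:=v_0+\sum_{j\in H}c_j\phi_j+\sum_{j\notin H}c_j\1\{g_j(z_Q)>0\}\,g_j\ \in V_H .
\]
Only the middle sum contributes to $\int_Qyf_Q\,d\mu$, so $\sum_Q|\int_Qyf_Q\,d\mu|\le c_*\Gamma$. Define
\[
N_Q:=\int_Q|f_Q|\,d\mu,\qquad \varepsilon_Q:=\Big|\int_Qyf_Q\,d\mu\Big|+2\int_Q(yf)_-\,d\mu,\qquad S:=c_*\Gamma+2 .
\]
Then $\sum_Q\varepsilon_Q\le S$. The identity $|u|=u+2u_-$ gives
\begin{equation}\label{eq:NQ}
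N_Q\le\varepsilon_Q+2\int_{Q\cap E}|f_Q|\,d\mu .
\end{equation}
In particular $N_Q\le2\varepsilon_Q$ on safe cells.

Suppose that $c_*>0$, and choose $j\in H$ with $|c_j|=c_*$. We have $c_*d_{j,Q}\le N_Q$ for every cell. So (c) gives $c_*\sum_Qd_{j,Q}\le4S$. Now let $Q$ be $(H\setminus j)$-safe. Write $f_Q=c_ju+v$, where $v\in V_{H\setminus j}$ and $\int_Q|u|\,d\mu=d_{j,Q}$. Then
\[
\int_{Q\cap E}|f_Q|\,d\mu\le c_*d_{j,Q}+\frac{N_Q+c_*d_{j,Q}}M ,
\]
and \eqref{eq:NQ} yields $N_Q\le2\varepsilon_Q+8c_*d_{j,Q}$. Summing over these cells,
\[
c_*\ell_j\le\int_{U_j}|f|\,d\mu\le2S+32S=34S .
\]
By \eqref{eq:Gamma} and \eqref{eq:ell}, this implies $c_*\Gamma\le34KM^{2-3a/4}S\le S/M$. Hence $S\le4$ and $c_*\Gamma\le4/M$. Both bounds are trivial if $c_*=0$.

Finally, let $U$ be the union of $Q\setminus E$ over the safe cells. By Step 2, $\mu(T\setminus U)\le3/M$. Therefore
\[
\int\min(1,yf)\,d\mu\le\frac3M+\int_Uyf\,d\mu\le\frac3M+c_*\Gamma+\frac1M\sum_{Q\text{ safe}}N_Q\le\frac{15}M .
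\]
On the exceptional event the advantage is at most $1$. This proves the theorem.
\end{proof}

\section{Generalizations to Deep Networks and Arbitrary Sets}

\subsection{Showing That Random Layers Keep a Sample Well Mixed}

This subsection is needed only for depth $L\ge2$. We write $\Phi_\#\nu$ for the image of $\nu$ under $\Phi$.

\begin{lemma}\label{lem:onelayer}
Let $\Phi$ be a random layer of width $n$.
\begin{enumerate}
\item[(1)] For $x\ne x'$, the ratio $\|\Phi(x)-\Phi(x')\|/\|x-x'\|$ lies in $[1/20,2]$ with probability at least $1-2e^{-n/20}$.
\item[(2)] If $\|\nu\|_{TV}\le1$ and the support of $\nu$ has diameter at most $\rho$, then $\E D_{\Phi_\#\nu}(\theta)\le e^{C\theta^2\rho^2}\|\nu\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The upper bound follows from \eqref{eq:chi}, because $\sigma$ is $1$-Lipschitz. For the lower bound, note that $|\sigma(u)-\sigma(u')|+|\sigma(-u)-\sigma(-u')|=|u-u'|$. The law of $(w_j,b_j)$ is symmetric. So the values of $\sigma(w_j\T\cdot+b_j)$ at $x$ and $x'$ differ by at least $\|x-x'\|/4$ with probability at least $\frac12\P(|N(0,1)|\ge\frac12)\ge0.3$. By Hoeffding's inequality, this happens for at least $n/10$ indices with probability at least $1-e^{-0.08n}$.

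(2) By rescaling the space and the biases, assume $\rho=1$. Fix $z$ in the support. Put $\beta:=\theta^2/n$, $u_j:=w_j\T(x-z)$ and $u'_j:=w_j\T(x'-z)$. Let
\[
h(u):=e^{-\beta u^2/2}-1,\qquad \psi_j(u):=\sigma(u+w_j\T z+b_j)-\sigma(w_j\T z+b_j).
\]
Then
\begin{equation}\label{eq:expand}
e^{-\theta^2\|\Phi(x)-\Phi(x')\|^2/2}=\sum_{I\subset\{1,\dots,n\}}\ \prod_{j\in I}h\big(\psi_j(u_j)-\psi_j(u'_j)\big).
\end{equation}
The derivatives of $h$ of orders $0$ to $4$ are bounded by $C(\beta+\beta^2)(1+u^2)$. Also $|\psi_j(u)|\le|u|$, $|\psi_j'|\le1$, and $\psi_j''$ is a unit point mass. So applying $(1-\partial_u^2)(1-\partial_{u'}^2)$ to $h(\psi_j(u)-\psi_j(u'))/(\cosh u\cosh u')$ gives a measure of total variation at most $C(\beta+\beta^2)$. By Fourier inversion,
\[
h\big(\psi_j(u)-\psi_j(u')\big)=\cosh u\cosh u'\iint e^{i\xi u+i\xi'u'}m_j(\xi,\xi')\,d\xi\,d\xi',\qquad
|m_j|\le\frac{C(\beta+\beta^2)}{(1+\xi^2)(1+\xi'^2)}.
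\]
The function $m_j$ is random, but its bound is not.

For $\epsilon\in\{\pm1\}^I$ and $\xi\in\R^I$, define
\[
\Psi_{\epsilon,\xi}(\zeta):=\int\exp\Big(\sum_{j\in I}(\zeta\epsilon_j+i\xi_j)u_j\Big)d\nu(x).
\]
This is a bounded analytic function on the strip $0\le\operatorname{Re}\zeta\le2$ with values in $L^2(\P)$. On $\operatorname{Re}\zeta=0$ its norm is at most $\|\nu\|_*$, since a real combination of the $w_j$ is a multiple of a standard Gaussian vector. On $\operatorname{Re}\zeta=2$ its norm is at most $e^{4|I|}$. The three-lines theorem gives $\E|\Psi_{\epsilon,\xi}(1)|^2\le e^{4|I|}\|\nu\|_*$.

Now write each $\cosh$ as an average of two exponentials. The integral against $\nu\otimes\nu$ of the term $I$ in \eqref{eq:expand} is at most $(C\beta+C\beta^2)^{|I|}$ times an average of $|\Psi_{\epsilon,\xi}(1)\Psi_{\epsilon',\xi'}(1)|$. The average is over a deterministic probability measure. By Cauchy--Schwarz and summation over $I$,
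\[
\E D_{\Phi_\#\nu}(\theta)\le(1+C\beta+C\beta^2)^n\|\nu\|_*\le e^{C\theta^2}\|\nu\|_* .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:keep}
For every $l\ge0$ there is $\Lambda_l\ge1$ such that the following holds for large $M$. Let $(T,y,\mu)$ be an $M$-regular sample whose atoms and $\|y\mu\|_*$ are at most $M^{-\Lambda_l}$. Suppose that the first $l$ layers have width at least $\Lambda_l\log(M|T|)$. Then, with probability at least $1-1/M$, the map $F_l$ multiplies all distances in $T$ by factors in $[20^{-l},2^l]$, and $\|(F_l)_\#(y\mu)\|_*\le1/M$.
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Let $l=1$, let $n$ be the width, and put $\nu:=y\mu$. Fix $\theta$ and consider the seminorm $R(\nu'):=(\E D_{\Phi_\#\nu'}(\theta))^{1/2}\le\|\nu'\|_{TV}$. Apply Lemma~\ref{lem:part} with $B=18$ and $\alpha=M^{-a'}$. Here $a'$ is large in terms of $K=K(18)$, and $\Lambda_1$ is large in terms of $a'$.

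If $\theta\rho_i\ge100\sqrt{\log M}$, then Lemma~\ref{lem:onelayer}(1) gives
\[
R(\nu|_{A_i})^2\le2\alpha+2e^{-n/20}+e^{-\theta^2\rho_i^2/800}\le CM^{-12}.
\]
Otherwise, Lemma~\ref{lem:onelayer}(2) gives $R(\nu|_Q)\le M^{CK^2}\alpha^9$ for every cell $Q\subset A_i$. By the triangle inequality,
\[
R(\nu)\le\alpha+CJM^{-6}+M^{CK^2}\alpha\le M^{-4}.
\]
This holds for every $\theta$, so $\E[\Phi_\#\nu]^2\le M^{-8}$. By Markov's inequality and a union bound in Lemma~\ref{lem:onelayer}(1), with probability at least $1-1/M$ the distances behave as claimed and $[\Phi_\#\nu]^2\le2M^{-7}$. The image is then $20M$-regular, and Lemma~\ref{lem:norm} gives $\|\Phi_\#\nu\|_*\le1/M$.

For $l\ge2$, apply the case $l-1$ with $(20^lM)^{\Lambda_1}$ in place of $M$. Then apply the case $l=1$ to the image sample, with $20^lM$ in place of $M$.
\end{proof}

\subsection{Passing to Deep Networks}

Let $(T,y,\mu)$ be a sample in $\B_2^d$ with pairwise distances at least $16r$, where $0<r\le1$. Its \emph{thickening} $(\tilde T,y,\tilde\mu)$ replaces each $x$ by the $2d$ points obtained by changing one coordinate by $\pm r$. These points keep the label of $x$ and share its mass equally. Thickening is a convolution with a probability measure, so $\|y\tilde\mu\|_*\le\|y\mu\|_*$. Let $\cV_L$ be the span of the affine functions and the neurons of the first $L$ layers.

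\begin{theorem}\label{thm:hinge}
For every $L\ge0$ there is $B_L\ge1$ such that the following holds for large $M$. Suppose that $d$, $1/r$ and the size of the RINN are at most $M$, and that the first $L-1$ layers have width at least $B_L\log(M|T|)$. If the atoms of $\mu$ and $\|y\mu\|_*$ are at most $M^{-B_L}$, then
\[
\E\Adv(\tilde\mu,\cV_L)\le1/M .
\]
\end{theorem}

In words, no choice of output weights has a hinge loss noticeably better than that of the zero function.

\begin{proof}
We use induction on $L$.

\paragraph{Step 1: Affine Functions.}
Let $L=0$, $B_0:=10$ and $\nu:=y\mu$. We may assume $\mu(T)\ge1/M$. Taking $\theta=0$ gives $|\nu(T)|\le M^{-10}$. The random variable $\int\sin(\theta w\T x)\,d\nu$ has $L^2$ norm at most $M^{-10}$, and $|\sin u-u|\le u^2/2$. Hence $\theta\|\int x\,d\nu\|\le M^{-10}+\theta^2$ for all $\theta>0$, and so $\|\int x\,d\nu\|\le2M^{-5}$.

Let $f(x)=v_0+v\T x$ satisfy \eqref{eq:neg} for $\tilde\mu$, and put $R:=|v_0|+\|v\|$. Then $\int yf\,d\tilde\mu\le2M^{-5}R$. The average of $|f|$ over the $2d$ points that replace $x$ is at least $|f(x)|$ and at least $r\|v\|/d$. Since $R\le|f(x)|+2\|v\|$, that average is at least $R/(3M^2)$. Thus
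\[
\frac R{3M^3}\le\int|f|\,d\tilde\mu\le2M^{-5}R+2 .
\]
So $R\le12M^3$, and $\int\min(1,yf)\,d\tilde\mu\le\int yf\,d\tilde\mu\le24M^{-2}\le1/M$.

\paragraph{Step 2: Choosing the Cells.}
Let $L\ge1$. Choose constants in the following order:
\[
B:=40\max(B_{L-1},\Lambda_{L-1}),\qquad K':=2\cdot40^L\,(K(B)+1),\qquad a:=a(K').
\]
Here $K(\cdot)$ is from Lemma~\ref{lem:part} and $a(\cdot)$ is from Theorem~\ref{thm:layer}. Put $\alpha:=M^{-2a}/2$, and take $B_L$ large in terms of all these constants. Apply Lemma~\ref{lem:part} to $(T,y,\mu)$. Its scales satisfy $\rho_i\ge8r$.

Put $M':=\alpha^{-40}$. Each cell $Q$ satisfies the hypotheses of the theorem for depth $L-1$, with $M'$ in place of $M$. The thickened cells $\tilde Q$, and $\tilde T$ itself, satisfy the hypotheses of Lemma~\ref{lem:keep} for $l=L-1$ with the same $M'$. Write $F:=F_{L-1}$. By Markov's inequality and a union bound over the cells, the following hold with probability at least $1-3\alpha^{12}$. The map $F$ multiplies distances in $\tilde T$ by factors in $[20^{-L},2^L]$, and every cell has
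\[
\Adv(\tilde\mu|_{\tilde Q},\cV_{L-1})\le\alpha^{20},\qquad \|F_\#(y\tilde\mu|_{\tilde Q})\|_*\le\alpha^{20}.
\]
Condition on first $L-1$ layers for which this is so.

\paragraph{Step 3: Adding the Last Layer.}
Apply Lemma~\ref{lem:dual} in each cell. We obtain $\mu'_Q\le\tilde\mu|_{\tilde Q}$, with a loss of mass at most $\alpha^{20}$, such that $y\mu'_Q$ annihilates $\cV_{L-1}$. Moreover
\[
\sum_Q\|F_\#(y\mu'_Q)\|_*^{1/2}\le\alpha^{-8}(2\alpha^{20})^{1/2}\le\alpha .
\]
Fix $i$ and let $\mu'_i:=\sum_{Q\subset A_i}\mu'_Q$. Transport $\mu'_i$ and $\cV_{L-1}$ by the map $x\mapsto2\cdot20^LF(x)/\rho_i$, which is injective on $\tilde T$. The image of $\tilde A_i$ has diameter at most $40^LM\le M^2$, and its cells have diameter at most $K'$. If two image points are within distance $1$, their preimages in $\tilde A_i$ are within $\rho_i/2$. The corresponding points of $A_i$ are then within $\rho_i$. So the image measure has $\cp(1)\le2\alpha=M^{-2a}$.

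The transported space contains the affine functions of the image. By homogeneity, the neurons of the last layer are positive multiples of neurons with standard Gaussian weights on the image. Theorem~\ref{thm:layer}, with $M^2$ in place of $M$, gives $\E\Adv(\mu'_i,\cV_L)\le CM^{-2}$. We add the uncovered mass, the mass lost in the cells, and the exceptional probability in Step 2. By subadditivity,
\[
\E\Adv(\tilde\mu,\cV_L)\le CJM^{-2}+\alpha+\alpha^{12}+3\alpha^{12}\le1/M .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first bound the dimension. Fix $x^\pm\in X^\pm$, and let $\Pi$ be the projection onto the row space of the first weight matrix. The points $x^+$ and $x^-+\Pi(x^+-x^-)$ have the same image under the first layer. So separation requires $\|\Pi(x^+-x^-)\|>\delta$. By Markov's inequality $\eta\le4n/(d\delta^2)$, and hence $d\le4s^2$.

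Since $s\ge4$, we can let $M$ be a power of $s$, with exponent depending only on $L$, that is large and exceeds $d$ and $s$. Put $N:=\lceil M^{12B_L+3}\rceil$. It suffices to show $\cE(X^+,X^-)\ge N^{-3}$. Suppose instead that $\cE(\mu^+,\mu^-)<N^{-3}$ for finitely supported $\mu^\pm$ on $X^\pm$. Let $\mu:=(\mu^++\mu^-)/2$ and $\nu:=(\mu^+-\mu^-)/2$. The measure $\nu$ has total mass zero, and $\int_0^\infty(1-e^{-\theta^2u^2/2})\theta^{-2}d\theta=u\sqrt{\pi/2}$ for $u\ge0$. So
\[
[\nu]^2\le\frac2\pi\int_0^\infty D_\nu(\theta)\frac{d\theta}{\theta^2}=\frac14\sqrt{\frac2\pi}\,\cE(\mu^+,\mu^-)\le N^{-3}.
\]
Hence some $\theta\in[M^2,2M^2]$ has $D_\nu(\theta)\le CM^2N^{-3}$. The two neighborhoods are disjoint, so the sets are at distance at least $2\delta\ge2/M$. It follows that
\[
e^{-2}\cp_\mu(M^{-2})\le D_\mu(\theta)\le D_\nu(\theta)+e^{-2\theta^2\delta^2}\le CM^2N^{-3}+e^{-2M^2}.
\]

Draw $N$ independent points from $\mu$, label them by their class, and let $\mu_N$ be their empirical measure. By the last display, their pairwise distances exceed $M^{-2}$ with probability at least $3/4$. Also $\E[y\mu_N]^2\le[\nu]^2+1/N\le2/N$. Fix an outcome with these distances and with $[y\mu_N]^2\le8/N$. Lemma~\ref{lem:norm} gives
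\[
\|y\mu_N\|_*\le(CM^2/N)^{1/4}\le M^{-3B_L}.
\]
Apply Theorem~\ref{thm:hinge} with $r=M^{-2}/16\le\delta$ and with $M^3$ in place of $M$. Its condition on the widths holds for large $C_L$. We get $\E\Adv(\tilde\mu_N,\cV_L)\le M^{-3}<\eta$. But the thickened sample lies in the two neighborhoods, so this advantage equals $1$ whenever the RINN separates them. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $\lambda:=3\sqrt d$. For $\nu=\mu^+-\mu^-$, with $\mu^\pm$ finitely supported probability measures on $X^\pm$, define
\[
A_\nu(w,b):=\int\sigma(w\T x+b)\,d\nu,\qquad H(w,b):=\nu\{x:w\T x+b>0\}.
\]
Then $\partial_bA_\nu=H$ and $|H|\le1$, and $H$ has total variation at most $2$ in $b$. In one dimension, the energy distance is twice the squared $L^2$ distance of the distribution functions. Applying this to the projections onto $w$ gives
\begin{equation}\label{eq:slice}
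2\,\E\int_\R H(w,b)^2\,db=\sqrt{2/\pi}\ \cE(\mu^+,\mu^-).
\end{equation}
The inner integral is $1$-homogeneous in $w$, and $\E\|w\|\1\{\|w\|>\lambda\}\le\sqrt d/3\le\frac12\E\|w\|$. So $Y:=\1\{\|w\|\le\lambda\}\int H^2db$ has mean at least $\gamma/6$.

If $\|w\|\le\lambda$, then $H$ vanishes for $|b|>\lambda$. Integration by parts gives $Y\le2\max_{|b|\le\lambda}|A_\nu|$. Since $A_\nu$ is $1$-Lipschitz in $b$ and vanishes at $b=-\lambda$, we get $\int_{-\lambda}^\lambda A_\nu^2\,db\ge Y^3/24$. By Jensen's inequality, for a standard neuron $(w,b)$,
\[
\E A_\nu^2\ge\frac{(\gamma/6)^3}{48\lambda}\ge(8\kappa)^2 .
\]
Also $|A_\nu|\le\int|w\T x|\,d(\mu^++\mu^-)$, so $\|A_\nu\|_{L^4}\le3$.

The functions $A_\nu$ form a convex set. Let $A$ be the element of least norm in its $L^2$ closure, and let $h:=A/\|A\|_{L^2}$. Then $\|h\|_{L^4}\le1/\kappa$, and $\E[hA_\nu]\ge8\kappa$ for every $\nu$. So the $1$-Lipschitz function
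\[
u(x):=\E\big[h(w,b)\,(\sigma(w\T x+b)-\sigma(b))\big]
\]
satisfies $u(x^+)-u(x^-)\ge6\kappa$ for all $x^\pm\in X^\pm_\kappa$. Let $u_n$ be the corresponding average over the $n$ neurons. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} give
\[
\E\sup_{\|x\|\le2}|u_n(x)-u(x)|\le8\sqrt{\E[h^2\|w\|^2]/n}\le\frac C\kappa\sqrt{\frac dn}.
\]
By the inequalities of Markov and Chebyshev, with probability at least $1-\eta$ this supremum is at most $\kappa$ and $\frac1n\sum_jh(w_j,b_j)^2\le4$. Then $u_n$ equals $v\T\Phi$ plus a constant, with $\|v\|\le2$. Its values on the two neighborhoods are $4\kappa$ apart, so the margin is at least $\kappa$.
\end{proof}

Theorem~\ref{thm:main}(ii) follows from part (i), Proposition~\ref{prop:upper} and $d\le4s^2$, after enlarging $C_L$.

\subsection{Necessity of the Assumptions}\label{sec:examples}

Let $k\ge1$, $d=2k+5$ and $0<\Delta\le1/(10k)$. Consider the spheres of radii $1-j\Delta$, for $0\le j\le k$, centered at the origin. Put those with even $j$ in $X^+$ and the others in $X^-$.

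\begin{lemma}\label{lem:spheres}
These sets have $\cE(X^+,X^-)\le Ck^{3/2}(3k\Delta)^{2k}$.
\end{lemma}
\begin{proof}
Give sphere $j$ the uniform measure of mass $2^{1-k}\binom kj$. This defines probability measures $\mu^\pm$, which can be approximated by finitely supported ones. One coordinate of a uniform point on the sphere of radius $r$ has density $p_r(u)=\beta r^{-1}\sigma(1-u^2/r^2)^{k+1}$, where $\beta\le\sqrt d$. This is $k$ times continuously differentiable in $r$.

Let $r\in[0.9,1]$ and $|u|\le r$, and let $\zeta\in\mathbb C$ satisfy $|\zeta-r|\le r/5$. Then $z=u^2/\zeta^2$ has $|z|\le25/16$ and $\operatorname{Re}z\ge23|z|/25$, so $|1-z|\le1$. Cauchy's estimate gives $|\partial_r^kp_r(u)|\le C\sqrt d\,k!\,6^k$. The projection of $\mu^+-\mu^-$ onto a unit vector is $2^{1-k}$ times a $k$-th difference of $p_r$ with step $\Delta$. Its density is therefore at most $C\sqrt d\,(3k\Delta)^k$ in absolute value. Now apply \eqref{eq:slice}.
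\end{proof}

\paragraph{The neighborhoods are needed.}
Take $\Delta=1/(10k)$. Append a coordinate equal to $\pm e^{-k}$ on $X^\pm$, and shrink by a factor of $2$. The new sets are at distance at least $1/(20k)$ and are linearly separable. Their energy gap is still exponentially small in $k$. A standard neuron is affine and nonconstant on the unit ball when $b>\|w\|$, which has probability at least $1/3$. So, with high probability, a standard layer of width $Ck$ reproduces every affine function and separates the sets. Thus Theorem~\ref{thm:main}(i) fails if separation of the neighborhoods is replaced by separation of two sets at distance $\delta$.

\paragraph{The activation matters.}
Replace $\sigma$ by $e^t$, so that the bias only rescales a neuron. Fix $k$ and let $\Delta\to0$. The polynomial
\[
P(x):=\prod_{j<k}\big(\|x\|^2-(1-(j+\tfrac12)\Delta)^2\big)
\]
satisfies $\pm P\ge(\Delta/6)^k$ on $X^\pm_{\Delta/3}$. Put $\epsilon:=\Delta^{1/d}$, $D:=(k+1)d+2k$ and $m:=\binom{d+D}{D}$. With probability at least $3/4$, a layer of width $O_k(1/\Delta)$ has $m$ weight vectors of norm at most $\epsilon$. The vectors $w_j/\epsilon$ are independent and have density $O_k(1)$ on the unit ball. So, with probability at least $3/4$, their Vandermonde matrix of degree $D$ has an inverse of norm $O_k(1)$.

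We can then choose $c_j=O_k(\epsilon^{-2k})$ so that $\sum_jc_je^{w_j\T x}$ has $P$ as its Taylor polynomial of degree $D$. On $2\B_2^d$, the remainder is $O_k(\epsilon^{D+1-2k})=O_k(\Delta^{k+1})$. Hence the layer separates the $\Delta/3$-neighborhoods with probability at least $1/2$. Here $s=O_k(\Delta^{-2})$, while the energy gap is $O_k(\Delta^{2k})$. Since $k$ is arbitrary, Theorem~\ref{thm:main}(i) fails for this activation with every exponent.

\section{Conclusion}

For random ReLU networks of fixed depth, separability that survives small input perturbations is polynomially equivalent to separability by one layer with a margin. Both are governed by the energy gap. Exponentially large output weights therefore never reduce the cost of separation by more than a polynomial. We do not know the best exponent for $L=1$, or whether the exponent can be chosen independently of the depth.

\end{document}
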